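# Convergence of the full-Newton step algorithm with a relaxed barrier parameter is undecidable for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Full-Newton step interior-point algorithms are sometimes run with an initial barrier parameter $\mu_0$ far smaller than their analysis permits. We ask for which $\mu_0$ the iterates still converge. We show that this is undecidable for the iteration in exact arithmetic, with no stopping test and no positivity safeguard. The result holds for one fixed strongly monotone linear complementarity problem and one fixed strictly feasible starting point, both with real algebraic entries, and for every fixed update parameter $\theta\in(0,1)$. The only input is the integer $j$ in $\mu_0=0.5\cdot10^{-j}$. The matrix, which need not be symmetric, can be taken arbitrarily close to the identity, and the starting point arbitrarily close to the central path.

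**Keywords** Horizontal linear complementarity problems · Interior-point methods · Full-Newton step · Undecidability

## 1 Introduction

For $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $x,y\in\mathbb R^n$ with

$$x\ge0,\quad y\ge0,\quad Ny-Mx=q,\quad x^Ty=0.\tag{1}$$

Full-Newton step methods [12] take one undamped Newton step towards $xy=\mu e$ and then replace $\mu$ by $(1-\theta)\mu$. Achache and Tabchouche [1] proved that, for monotone HLCP and $\theta=(6/(23n))^{1/2}$, this gives accuracy $\epsilon$ in $O(\sqrt n\log(n/\epsilon))$ iterations. They assume that the proximity $\delta$ of the starting point to the center with $\mu_0=1/2$ is at most $2/\sqrt{10}$.

Their experiments go beyond this assumption. They keep the starting point and use the "relaxed" values $\mu_0=0.05,\dots,0.00005$. In their Problem 3 the last value gives $\delta>380$, yet it is the value with the best reported iteration counts. This suggests a question: *which relaxed values of $\mu_0$ lead to the solution?*

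Newton-type methods are known to misbehave away from a solution. The Newton-min method can cycle on P-matrix problems [3], primal-dual affine scaling can be chaotic [5], and Newton's method already has complicated dynamics for two quadratic equations [9]. For the simplex method, natural questions about a run are PSPACE-complete [6].

The closest undecidability results that we know are the following. Blum, Cucker, Shub and Smale [4] show that the set of good starting points of Newton's method can be undecidable for machines over $\mathbb R$. Their argument concerns the geometry of that set and does not give undecidability in Turing's sense. Graça and Zhong [8] construct an analytic map with a noncomputable basin of attraction, and the preprints [2,11] prove undecidability results for algebraic and polynomial dynamics. In these three works the map is designed freely.

In this paper the map is prescribed: it is the primal-dual Newton step for (1), with $N=I$ and $\|M-I\|$ as small as we please. Given a recursively enumerable set $S$, we construct such a problem and a starting point admissible in [1] for $\mu_0=1/2$. There are integers $a_0,b_0$ such that, for each $\theta\in(0,1)$ and all large $m$, the exact iterates with

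$$\mu_0=\tfrac12\,10^{\,a_0-b_02^m}$$

converge if and only if $m\in S$. To our knowledge, this is the first Turing undecidability result for the convergence of the primal-dual Newton iteration.

We simulate a counter machine of Minsky [10]. Coding counters by negative powers is standard, as is removing errors with contracting functions (see [7] for the latter). The new work is to realize the machine by weakly coupled Newton steps, to keep its error bounded forever, and to make halting force convergence to the true solution.

Section 2 describes the iteration. Section 3 contains the construction and the main theorem, and Section 4 concludes.

Products and quotients of vectors are componentwise. We write $e$ for the all-ones vector, $e_k$ for a unit vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|_\infty$.

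## 2 The full-Newton step algorithm with a relaxed parameter

### 2.1 Search directions

Throughout, $N=I$ and $M=I+C$. Put

$$z=Cx+q,\qquad y=x+z,\qquad s=x+y.$$

We temporarily allow a weight vector $w>0$, which is removed by scaling in Sect. 3.6. The full Newton step for $xy=\mu w$ satisfies

$$xy^++yx^+=xy+\mu w.\tag{2}$$

Two equivalent forms are

$$sx^+=x(y-z^+)+\mu w,\tag{3}$$

$$s(2s^+-s)=z(2z^+-z)+4\mu w.\tag{4}$$

A step is *regular* if $s$ has no zero component and $J=I+C\,\mathrm{Diag}(x/s)$ is nonsingular. The Newton system is then nonsingular.

The linearization of (3) is

$$s\,Dx^+=(s-s^+)Dx+(x-x^+)Dz-x\,Dz^+.\tag{5}$$

Since (3) is quadratic, (5) holds exactly for the difference of two solutions with the same $\mu w$, if the coefficients are evaluated at their midpoint. If bars denote a solution with $\mu=0$, then $\xi=x-\bar x$ and $\zeta=z-\bar z$ satisfy

$$(\bar s+2\xi+\zeta)\xi^+=(\bar s-\bar s^+)\xi+(\bar x-\bar x^+)\zeta-\bar x\zeta^++\xi(\xi+\zeta-\zeta^+)+\mu w.\tag{6}$$

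### 2.2 The algorithm

The algorithm starts from a strictly feasible pair $(x^0,y^0)$. At time $t=0,1,\dots$ it takes the step (2) with $w=e$ and $\mu=\mu_t=(1-\theta)^t\mu_0$. This is Algorithm 2.3 of [1] without its stopping test, which depends only on $\mu_t$. The proximity measure is

$$\delta(xy;\mu)=\tfrac12\big\|\sqrt{\mu e/(xy)}-\sqrt{xy/\mu}\,\big\|.$$

We do not require $\delta(x^0y^0;\mu_0)$ to be small, so iterates may leave the positive orthant.

### 2.3 A region of convergence

**Lemma 1** *Let $z(t)=Cx(t)+q(t)$ and $\mu_t\to0$. Suppose that $\|C\|_\infty$, $\|q(t)-e\|_\infty$ and $\|\mu_tw\|_\infty$ are at most $0.01$. If $x\ge-e/8$ and $\|Cx\|_\infty\le0.01$ at some time, then all later steps are regular and $x(t)\to0$.*

*Proof* We have $\|z-e\|_\infty\le0.02$, $s\ge0.73e$ and $\|x/s\|_\infty\le1/2$, so the step is regular. By (3), the vector $d=x^+-x/2$ satisfies
$$sd=x(q/2-q^+-Cd)+\mu w.$$
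Thus $\|d\|_\infty\le1/2$, and so $\|Cx^+\|_\infty\le0.01$ and $\|z-z^+\|_\infty\le0.04$. Now (3) gives $x^+\ge-e/8$ and $|x^+|\le|x|/2+2\mu w$. Induction completes the proof. □

## 3 Construction and analysis

By (3), each coordinate turns an input sequence $z$ into an output sequence $x$. We define $C$ and $q$ by specifying the inputs.

The *main* coordinates form a clock, a circuit that performs one machine step per clock period, and a trigger that stops the clock. Five further coordinates supply the initial conditions. We choose a large even period $p$, then a small $\varepsilon_0$ for the clock, and then a much smaller $\varepsilon$ for the circuit. All free parameters are taken algebraic.

### 3.1 Two kinds of periodic orbits

An *orbit* is a $p$-periodic solution of the scalar equation (2) with $\mu=0$. Its positions, numbered modulo $p$, are called *phases*.

**The clock orbit.** Put
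$$z_i=1,\qquad s_i=\coth(2^{i+1-p}\log5)\qquad(1\le i\le p-2),$$
and $W=s_1$. Then $W$ has order $2^p$, $s_i=2^{1-i}W+O(1)$ and $s_{p-2}=3/2$. Let $(z_{p-1},s_{p-1})=(13/8,3/2)$. Define phase $0$ by
$$z_0=(25+192s_0)/208,\qquad s_0(2W-s_0)=z_0(2-z_0),$$
taking the root $s_0\sim z_0(2-z_0)/(2W)$. Equation (4) holds at every phase, and

$$x_0/s_0\sim-W/(2-z_0)\qquad(p\to\infty).\tag{7}$$

**Gate orbits.** These depend on a small $\varepsilon>0$. Choose $(z_1,s_1)$ close to $(1,3/2)$ and put
$$s_2=s_3=s_1,\qquad z_{i+1}=(s_1^2+z_i^2)/(2z_i)\quad(i=1,2).$$
At $(1,3/2)$ this gives $(x_1,x_2,x_3)=(1/4,-1/16,-1/416)$.

For the remaining phases we prescribe $y_i$ and use (2) in the form $x_{i+1}=x_i(1-y_{i+1}/y_i)$. Choose $j\in\{4,5\}$ and let
$$y_4=(1-\varepsilon)y_3,\qquad y_{j+1}=(1\pm\varepsilon)y_j.$$
The other values among $y_5,\dots,y_{p-1}$ are arbitrary constants in $[1,2]$, such that no further neighbors coincide at $\varepsilon=0$. Then $x_i$ has exact order $\varepsilon$ for $4\le i\le j$, and exact order $\varepsilon^2$ for $j<i<p$. Choose the sign so that $x_{p-1}<0$.

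The closing condition
$$x_{p-1}(1-y_0/y_{p-1})(y_0-y_1)=x_1y_0$$
has a root $y_0\sim-x_{p-1}y_1/x_1$. For this root, $\eta:=s_0$ is positive and of exact order $\varepsilon^2$. Moreover $z_0=O(\varepsilon^2)$ and $x_0/\eta\to-x_1/z_1$.

We fix one *standard* gate orbit, with $(z_1,s_1)=(1,3/2)$ and $j=4$.

**Lemma 2** *Let $p$ be large and then $\varepsilon$ small.*

*(i) All these orbits have $s>0$ and $|z-1|\le2$. Except at phase $0$ of the clock orbit, $|x/s|\le1/2$ and $x(y-1)/s\ge-1/20$.*

*(ii) The limits as $\varepsilon\to0$ of the vectors $(z_i-1)_i$ of gate orbits span $\mathbb R^p$.*

*Proof* Part (i) follows from the values above.

For (ii), suppose that $c+\sum_{i=1}^{p-1}c_iz_i$ vanishes on all limit orbits. Varying the free values with $j=4$ gives $c_i=0$ for $i\ge6$. Then $j=5$ gives $c_5=0$. In the limit, $z_4=(s_1+z_3)/2$. The functions $1,z_1,s_1,z_2,z_3$ of $(z_1,s_1)$ are linearly independent, because only $z_3$ has a pole on $s_1^2+z_1^2=0$, and of the others only $z_2$ has a pole. So all coefficients vanish.

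The affine hull of the limit vectors $(z_i)_i$ is therefore the hyperplane $z_0=0$. It does not contain $e$, which proves (ii). □

### 3.2 A stable clock

Every main coordinate $i$ is assigned a time shift of one of these orbits, its *nominal* orbit. We write $\bar x_i,\bar z_i\in\mathbb R^p$ for its values, indexed by time modulo $p$.

Take $p$ clock coordinates $X=(X_k)$, where $X_k$ has the clock orbit with phase $1$ at time $k$. Let $\bar X$ be the matrix whose column $t$ is the nominal value of $X$ at time $t$. Entrywise,
$$\bar X=\tfrac W2H+O(1),\qquad H_{kt}=2^{-((t-k)\bmod p)}.$$
Since $H^{-1}e_k=(e_k-e_{k-1}/2)/(1-2^{-p})$, we have
$$\bar X^{-1}=\tfrac2W\big(H^{-1}+O(p/W)\big)$$
in both the row-sum and column-sum norms.

Put $f=\bar X^{-1}X$, whose nominal value at time $t$ is $e_t$. The input of every main coordinate consists of the *drive*

$$1+(\bar z_i-e)^Tf\tag{8}$$

and additional terms specified below. With the drive alone and $\mu=0$, the nominal orbits solve (3).

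The drive contributes entries $O(1/W)$ and absolute row sums $O(p/W)$ to $C$, with absolute constants. The additional terms preserve these bounds on the main block. Apart from two trigger columns, their coefficients can be made as small as we wish after $p$ is fixed.

For a clock coordinate, $C_{kk}=(1-z_0+o(1))/W$. Suppose that the state is near the nominal one, with $X_k$ in phase $0$ and $|x_i/s_i|\le1$ for $i\ne k$. Then $J$ is the identity, plus one bounded column $k$, plus a matrix of row-sum norm $o(1)$. By (7),

$$J_{kk}=1/(2-z_0)+o(1).\tag{9}$$

Hence such steps are regular when $p$ is large.

**Lemma 3** *One can add finitely many coordinates with gate orbits, and additional linear inputs with arbitrarily small coefficients, so that the nominal trajectory is an exponentially stable periodic solution for $\mu=0$.*

*Proof* We add a control $\phi\in\mathbb R^p$ to the input of $X$. For each $t$ modulo $p$, add $p$ *sensors*. These are coordinates with gate orbits of parameter $\varepsilon_0$ and with phase $0$ at time $t$, whose limit vectors $\bar z_i-e$ form a basis. They exist by Lemma 2. Also add $p$ copies of one of them, with additional inputs $\phi_1,\dots,\phi_p$ respectively.

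Each sensor supplies the signal $\eta(x_i-\bar x_i^Tf)$, with its own $\eta$. This signal vanishes on the nominal trajectory. The control will be a linear combination of the signals with coefficients independent of $\varepsilon_0$, so its coefficients as a function of $x$ are $O(\varepsilon_0^2)$.

Linearize by (5). For a sensor, use the variable $\eta Dx$ in phase $1$ and $Dx$ in the other phases. Since $s_1=s_2$, its phase 1 variable does not occur in its next equation. The linearized one-step matrices therefore converge as $\varepsilon_0\to0$.

In the limit, a sensor variable vanishes in phase $j+1$ and remains zero through phase $0$. In phase $1$ it then equals $-x_1Dz_0$. The signal equals this value in phase $1$ and is zero otherwise. After an initial transient, the signals at time $t+1$ thus determine $Df(t)$ and $D\phi(t)$. Different residues $t$ use different sensors, so we can make $D\phi(t+1)$ any periodic linear function of these two vectors.

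For the clock coordinates, write (5) as
$$DX^+=A_tDX+B_tDz-\mathrm{Diag}(x/s)Dz^+,\qquad Dz=C_0DX+D\phi.$$
Choose $D\phi^+=-C_0(A_tDX+B_tDz)$. Then $(I+C_0\mathrm{Diag}(x/s))Dz^+=0$, so $Dz^+=0$ by regularity. Since $s_{p-2}=s_{p-1}$, the vector $DX$ vanishes within another period. Then $D\phi$ vanishes, and one period later so do the sensor variables.

The limit of the linearized period map is therefore nilpotent. Its spectral radius is below one for small $\varepsilon_0$. □

Fix such an $\varepsilon_0$. Exponential stability has the following standard consequence. Regard $\mu w$, further inputs, and the initial error as disturbances. If they are small, the error of the clock and sensors at time $t$ is

$$O\Big(\sum_{t'\le t}r^{t-t'}\,\|\text{disturbance at time }t'\|_\infty\Big),\qquad r<1.\tag{10}$$

From now on, constants may depend on $p$, $\varepsilon_0$ and the machine, but not on $\varepsilon$.

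### 3.3 The circuit

We use Minsky's theorem [10, Ch. 14] in the following form. For every recursively enumerable set $S$ there is a finite program on one integer register that halts from $2^m$ exactly when $m\in S$. Each instruction either multiplies by a fixed integer, or tests divisibility by a fixed integer, divides if possible, and branches accordingly.

We run this program on two counters. Each instruction takes two *passes*. The first moves counter 1 into counter 2 and records the required residue. The second moves it back at the required ratio. The machine starts from $(2^m,2^m)$ with a pass that empties counter 2. Just before halting, it moves counter 1 into counter 2. This machine has the following properties, for some constant $K$.

* (M1) Each step changes each counter by $-1$, $0$ or $1$, according to the control state and the two zero tests.
* (M2) Passes are finite, and each counter vanishes at least once in any two consecutive passes.
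* (M3) At distance $j\ge K$ from the nearer end of a pass, both counters are at least $j/K$. On this part of the pass, the control runs around one of finitely many disjoint cycles.

Code the control states by Boolean vectors $\beta$. The initial state is $0$, and one bit $\beta_{\rm h}$ equals $1$ only in the halting state. Let
$$\Lambda=10^{b_0},\qquad\varepsilon=\Lambda^{-20},$$
and code the counters $c_1,c_2$ by $u=\Lambda^{-c_1}$ and $v=\Lambda^{-c_2}$.

Let $R$ be the third iterate of $3t^2-2t^3$, so that $R(t)=O(t^8)$ and $R(1+t)=1+O(t^8)$. The vector $(R(\beta),R(u),R(v))$ approximates the control state and the zero tests. By multilinear interpolation in this vector, define $Q$, $G_1$ and $G_2$ as follows.

* $Q$ gives the next control state.
* $G_i$ gives $\lambda\Lambda^{-1-\Delta}$, where $\Delta$ is the change of counter $i$.

There is one parameter $\lambda\in[1-1/\Lambda,1+1/\Lambda]$ for each counter and each cycle in (M3), and $\lambda=1$ elsewhere. The circuit is to compute

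$$Q,\qquad G_1\cdot\big(1+R(u)(1-u)\big)\cdot u,\qquad G_2\cdot\big(1+R(v)(1-v)\big)\cdot v.\tag{11}$$

The coefficients of these polynomials are bounded independently of $\Lambda$.

For large $p$, (11) can be computed by $L=p/2$ layers of gates. Each gate forms a product $ab$, where $a$ and $b$ are affine in the outputs of the previous layer, with bounded coefficients. The last layer has one gate for each component of (11).

We arrange that each layer has one *$u$-gate*, whose $b$ is the output of the previous $u$-gate, or $u$ in the first layer. Its $a$ is $1$, except in the last layer, where it is the factor multiplying $u$ in (11). The $v$-gates are defined likewise.

We also attach a *chain* of 50 gates in consecutive layers, within the first quarter of the layers. Its first gate has $a=R(\beta_{\rm h})$, and its $b$ is the output of the preceding $u$-gate. Each later gate of the chain squares the output of the one before.

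A gate in layer $l$ is realized by two coordinates $x_\pm$. Both have the standard gate orbit, with phase $0$ at time $2l$. Their additional inputs and the output of the gate are, respectively,

$$\eta\varepsilon(a\pm b)\qquad\text{and}\qquad6(x_+-x_-)/\varepsilon^2.\tag{12}$$

The first layer reads the last. It takes the bit outputs as $\beta$, and it takes
$$u=\Lambda\cdot(\text{output of the last $u$-gate})+g,$$
and likewise for $v$. The loading signal $g$ is defined in Sect. 3.4. The couplings between layers contribute $O(\Lambda\varepsilon)$ to $C$ and $O(\varepsilon^3)$ to $q$.

The *noise* $\nu$ consists of the errors in the drives, the further inputs added in Sect. 3.4, and the terms $\mu w$. It will be the same for both coordinates of each $u$-gate, $v$-gate and chain gate, and we consider only such noise.

Normalize the deviation $\xi$ of a coordinate in phase $i$ by dividing it by $\omega_i$, where
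$$\omega_1=\varepsilon,\quad\omega_2=\varepsilon^2,\quad\omega_3=\omega_4=\varepsilon^{11/4},\quad\omega_5=\dots=\omega_p=\varepsilon^{7/2}.$$
Let $\sigma$ be the vector of normalized deviations of all gates. Let $U,V\in\mathbb R^L$ consist of the differences $\sigma_+-\sigma_-$ of the $u$-gates and of the $v$-gates.

Period $k$ runs from $T_k=2+kp$ to $T_{k+1}$. At these times $u=6\Lambda U_L+g$. Norms of $g$ and $\nu$ below are taken over one period.

**Lemma 4** *Fix $B$. Suppose that $\|\sigma\|_\infty\le B$ and $\|(\beta,u,v)\|_\infty\le2$ at time $T_k$, and that $\|g\|_\infty\le1$ and $\|\nu\|_\infty\le\varepsilon^{15/4}$. Then, for small $\varepsilon$, each gate in phase $2$ outputs its ideal value up to $O(\varepsilon^{1/4})$, and*

$$\sigma(T_{k+1})=\Psi(\beta,u,v)+O(\varepsilon^{1/4}).\tag{13}$$

*Here $\Psi$ equals the ideal values of $(a\pm b)^2/24$ in the last layer and is zero elsewhere. If $U=0$ and $g\equiv0$, then $U$ stays zero, and likewise for $V$.*

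*Proof* When a gate is in phase $i$, the preceding layer is in phase $i+2$. For bounded $\sigma$ we therefore have $\zeta=O(\Lambda\varepsilon^2)$ in phase $p-1$, and $\zeta=O(\varepsilon^3)$ in phases $1,\dots,p-2$. In phase $0$ we have $\zeta=\eta\varepsilon(a\pm b)+O(\varepsilon^{15/4})$.

Substitute into (6), using $\bar s_1=\bar s_2=\bar s_3=3/2$, $\bar s_4-\bar s_5=O(\varepsilon)$, and the orders of $\bar x_i$. This gives:

| Step | $\xi^+$ |
|---|---|
| $0\to1$ | $-\varepsilon(a\pm b)/4+O(\varepsilon^{3/2})$ |
| $1\to2$ | $\frac23\xi^2+O(\varepsilon^3)$ |
| $2\to3$ | $O(\varepsilon^3)$ |
| $3\to4$ | $O(\lvert\xi\rvert+\varepsilon^3)$ |
| $4\to5$ | $O(\varepsilon^{15/4})$ |
| $i\to i+1$, $5\le i<p$ | $O(\lvert\xi\rvert+\varepsilon^{15/4})$ |

Through $\zeta^+$, each step is a linear system for $\sigma^+$. Its matrix is $I+O(\Lambda\varepsilon^{1/2})$, the largest perturbation arising on entering phase $p-1$. So the system is uniquely solvable, $\sigma$ stays bounded during the period, and the table applies.

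The first two rows and (12) give the gate outputs, layer by layer. The other rows give (13).

Finally, if $U=0$ and $g\equiv0$, subtracting the two equations of each $u$-gate gives a nonsingular homogeneous system for $U^+$. □

Fix $B>4\sup\|\Psi\|_\infty$. The proof also holds for complex arguments, so Cauchy's estimates apply on the smaller domain with bounds $B/2$, $3/2$, $1/2$ and $\varepsilon^{15/4}/2$. There, the remainder in (13) has first derivatives $O(\Lambda\varepsilon^{1/4})=O(\Lambda^{-4})$ in $(\sigma,g)$. All first and second derivatives of the period map in $(\sigma,g,\nu)$ are $O(\varepsilon^{-10})$. The last assertion of Lemma 4 then gives

$$U(T_{k+1})=\tfrac16au\,e_L+O(\Lambda^{-4})\big(\|U\|_\infty+\|g\|_\infty\big),\tag{14}$$

where $au$ is the second expression in (11).

A small relative error per period would still accumulate over a long pass. We remove it by choosing the parameters $\lambda$.

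**Lemma 5** *For small $\varepsilon$ there are algebraic parameters $\lambda$ with the following property. For each cycle in (M3), the period map with $g=\nu=0$ has a periodic trajectory $\sigma^*_k$, with $U=V=0$ and with bits within $\Lambda^{-1/2}$ of the codes of the cycle. The derivative of $U$ with respect to $U$ over one turn has a left eigenvector $\ell=e_L+O(\Lambda^{-2})$ with eigenvalue exactly $\Lambda^{-\Delta}$, where $\Delta$ is the net change of counter 1 over the turn. The same holds for $V$ and counter 2.*

*Proof* For each state of the cycle, consider the convex set where $U=V=0$, $\|\sigma\|_\infty\le B/2$, and the bits are within $\Lambda^{-1/2}$ of its code. By (13), the period map sends this set into the next one. It is a contraction there, because $\Psi$ depends on $\beta$ only through $R(\beta)$. This gives $\sigma^*_k$, which depends continuously on the parameters.

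Let the cycle have length $P$. By (14), the derivative in question is
$$\Lambda^{-\Delta}\big(\lambda^Pe_Le_L^T+O(\Lambda^{-2})\big).$$
It has a simple real eigenvalue $\Lambda^{-\Delta}(\lambda^P+O(\Lambda^{-2}))$, with a left eigenvector of the stated form. This eigenvalue is below $\Lambda^{-\Delta}$ at $\lambda=1-1/\Lambda$ and above it at $\lambda=1+1/\Lambda$, whatever the other parameters are.

The Poincaré–Miranda theorem gives equality for all cycles and both counters at once. The successful parameters form a nonempty semialgebraic set defined over the real algebraic numbers. Such a set contains an algebraic point. □

### 3.4 The trigger and the starting point

**The trigger.** This is one more pair $x_\pm$ with the standard gate orbit. It is in phase $0$ when the last chain gate $x'_\pm$ is in phase $1$. Its $+$ coordinate receives the additional input

$$2(1-1/W)(\eta/\varepsilon)(x'_+-x'_-).\tag{15}$$

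Let $h=x_+-x_-$, and let $t_*$ be a time at which the trigger is in phase $1$. Every main coordinate $i$, including the two trigger coordinates, receives the input

$$-4\big(\bar z_i(t_*)-1\big)h/(W-1).\tag{16}$$

This completes the main block $C_{\rm m}$ and its vector $q_{\rm m}=e+O(\varepsilon^3)$. Start the main coordinates at
$$x^0=2\bar x(1)+C_{\rm m}\bar x(1)+q_{\rm m}=\bar s(1)+O(\varepsilon^3)>0.$$

**The starter.** Add a coordinate with $z\equiv1$ and a small initial value $x^0=\iota>0$. Let $d(t)=x(t)/\iota$, so that $d(0)=1$. Add $-(C_{\rm m}x^0+q_{\rm m})d(t)$ to the main inputs. For the main coordinates and the starter, put $w=2x^0y^0$.

By (3), $d(1)$ is affine in $\mu_0$, and $\sum_{t\ge1}d(t)=O(\iota+\mu_0/\theta)$. Let $\chi$ be the sum of the norms of the starter inputs for $t\ge1$ and of the terms $\mu_tw$ for $t\ge0$. After $\varepsilon$ is fixed, we can make $\chi$ as small as we wish by taking $\iota$ and $\mu_0/\theta$ small. We always do so.

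**The source.** Add four coordinates with the common input $z=1-2\varepsilon d(t)$. Put $E_t=z(t)(2z(t+1)-z(t))$, and let $E^*=1+O(\varepsilon^2)$ be the value of $E_0$ at $\mu_0=0$.

Let $\gamma>0$ be a small constant, fixed before $\varepsilon$. Group the four coordinates into pairs $j=1,2$, and start them at
$$s^0=\sqrt{E^*}\,(1+2j\gamma\varepsilon)^{\pm1}.$$
Then $x^0=\varepsilon(1\pm j\gamma)+O(\varepsilon^2)$ and $y^0=1+O(\varepsilon)$. Give them a common weight $w\in[2\varepsilon,2\varepsilon(1+\gamma)]$.

Let $D_j(t)$ be the difference of the two values of $x$ in pair $j$. The signal $g$ is a constant multiple of
$$D_2(t)/D_2(0)-D_1(t)/D_1(0).$$

We say that the state at time $T_k$ *codes* a machine configuration if $\|\sigma\|_\infty\le B/2$, the bits are within $\Lambda^{-1/2}$ of the code of its control state, and
$$u=\Lambda^{-c_1}(1+\alpha),\qquad|\alpha|\le\Lambda^{-1/2},\qquad\|U\|_\infty\le u,$$
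with the same conditions for $v$, $c_2$ and $V$.

**Lemma 6** *For every positive integer $a_0$, the multiple can be chosen so that the following holds. Let $\mu_0=\frac12 10^{a_0-b_02^m}$ with $m$ large. Then*

$$g(0)=g(1)=0,\qquad|g(t)|\le\varepsilon^{t-2}g(2)\quad(t\ge2),\tag{17}$$

*and the state at time $T_0$ codes the initial configuration with errors $\alpha=O(1/\Lambda)$. The multiple tends to zero as $a_0\to\infty$.*

*Proof* If $s,s'$ are the values in source pair $j$, then (4) gives
$$D_j(t+1)=\frac12\Big(1-\frac{E_t+4\mu_tw}{ss'}\Big)D_j(t).$$
At $t=0$ the factor is the same for both pairs and is a constant times $\mu_0$. This constant vanishes for at most one source weight, which we avoid. In particular $g(0)=g(1)=0$.

For $t\ge1$ we have $s,s'=1+O(\varepsilon^2)$, so the factors are $O(\varepsilon^2)$. At $\mu_0=0$, the common value $s(1)$ in pair $j$ is $\sqrt{E^*}(1+2j^2\gamma^2\varepsilon^2+O(\varepsilon^3))$. Hence the two factors at $t=1$ differ by exact order $\varepsilon^2$.

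We can therefore normalize $g$ so that $g(2)/\mu_0\to2\cdot10^{-a_0}$ as $\mu_0\to0$, and (17) follows. Thus $g(2)\Lambda^{2^m}\to1$ as $m\to\infty$.

At time $0$ the main coordinates have $z=0$ and $x/s=e/2$. The first step is regular, and
$$2x(1)+z(1)=x^0+2\mu_0x^0.$$
So $x(1)$ is as close to $\bar x(1)$ as we wish.

The two coordinates of each $u$-gate, $v$-gate, chain gate and of the trigger have equal initial values, weights and starter inputs. They therefore receive equal noise and agree at time $1$. One more step gives $\beta=O(\varepsilon)$ by the table, and $\|U\|_\infty,\|V\|_\infty=O(\varepsilon)g(2)$ by (5). This proves the lemma. □

### 3.5 Simulation and halting

The trigger acts on the clock, and the circuit is very sensitive to the clock. The chain keeps this feedback harmless until the machine halts. We write $u_k$ for $u$ at time $T_k$.

**Lemma 7** *Suppose that the states at $T_0,\dots,T_k$ code configurations, and that none before the last is halting.*

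*(i) If the last is not halting, the steps of period $k$ are regular and $\|\nu\|_\infty=O(\varepsilon^4)$. Moreover*

$$\|\nu\|_\infty=O\Big(\sum_{i\le k}r^{k-i}u_i\Big)+\chi_k,\qquad\sum_k\chi_k=O(\chi).\tag{18}$$

*(ii) If the last is halting, regularity and the bound $O(\varepsilon^4)$ hold until the trigger reaches phase $0$.*

*Proof* We use induction on time. Assume first that the noise bound of Lemma 4 holds so far.

Let $F_l(t)$ be the maximum of $2^{t'-t}|\sigma_+(t')-\sigma_-(t')|$ over $1\le t'\le t$ for chain gate $l$. The index $l=0$ refers to the $u$-gate that feeds the chain. Define $F'_l$ in the same way, omitting the times in phase $1$.

In nonhalting periods, every chain gate reads $a=O(\Lambda^{-4})=O(\varepsilon^{1/5})$. Apply (5) to its two coordinates. Here $Dz$ is $O(\varepsilon)$ times the unnormalized difference in the preceding gate. At the step $1\to2$, the midpoint satisfies $s-s^+=O(\varepsilon|a|+\varepsilon^{3/2})$. After normalization, the coefficients in (5) are as follows.

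* The gate's own difference has coefficient $O(\varepsilon^{1/5})$ at the steps $0\to1$ and $1\to2$, and $O(1)$ otherwise.
* The preceding gate's differences have coefficients $O(\varepsilon^{1/5})$, with one exception. Its phase 2 difference has coefficient $O(1)$ at the step $0\to1$.

The chain differences vanish at time $1$. Consequently
$$F'_l=O(\varepsilon^{1/5})(F_l+F_{l-1}),\qquad F_l=O(F'_{l-1})+O(\varepsilon^{1/5})(F_l+F_{l-1}).$$
These bounds give $F_l=O(F_{l-1})$, and then $F_{l+1}=O(\varepsilon^{1/5})F_{l-1}$. Hence $F_{50}=O(\varepsilon^5)F_0$.

For the trigger, the input (15) costs at most one further factor $1/\varepsilon$. Since $\omega_i\le\varepsilon$, we obtain $h=O(\varepsilon^5)F_0$. During period $i$, the normalized differences of the $u$-gates are $O(1)$. They are also $O(\Lambda u_i)$, by Cauchy's estimate and the last assertion of Lemma 4. Now (10) proves (i).

In a halting period, the trigger starts with $h=O(\varepsilon^5)$ and stays in phases $5,\dots,p$ until it reaches phase $0$. In these phases its $x$ is $O(\varepsilon^2)$, and (15) is $O(\varepsilon^2)$. So (5) gives $h=O(\varepsilon^4)$, which proves (ii).

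It remains to close the induction, because $h(t+1)$ enters the step that produces it. In (16), treat it as a parameter with $|h|\le\varepsilon^{3.9}$. By (10), the noise bound of Lemma 4 then holds. The estimates above return a value $O(\varepsilon^4)$ that depends continuously on the parameter, so there is a fixed point. The step is regular by (9), and this fixed point is therefore the Newton iterate. □

**Lemma 8** *Let $\varepsilon$ be small, then $\iota$ small, and then $m$ large. The state at $T_k$ codes the $k$th configuration of the machine, for every $k$ up to and including the halting step, if there is one.*

*Proof* We use induction on $k$, with Lemma 7 supplying the noise bounds. The conditions on $\sigma$ and on the bits follow from (13). We treat $u$; the argument for $v$ is the same.

By (17) and (M1), $\|g\|_\infty\le2\varepsilon^ku_k$ in period $k$, and $|g(T_{k+1})|\le\varepsilon u_k$. So (14) gives $\|U(T_{k+1})\|_\infty\le u_{k+1}$ and
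$$u_{k+1}=\Lambda^{-\Delta}u_k\big(1+R(u_k)(1-u_k)\big)\big(1+O(1/\Lambda)\big).$$
If the counter is positive, $\alpha$ changes by $O(1/\Lambda)$. If it is zero, the new $\alpha$ is $O(\alpha^2+1/\Lambda)=O(1/\Lambda)$.

Now consider the part of a pass described in (M3). Let $j$ be the distance of step $k$ from the nearer end of the pass. The derivative bounds following Lemma 4 give
$$\|\sigma_{k+1}-\sigma^*_{k+1}\|_\infty\le\tfrac12\|\sigma_k-\sigma^*_k\|_\infty+O(\varepsilon^{-10})(u_k+v_k+\|\nu\|_\infty).$$
Here $u_k+v_k\le4\cdot2^{-j/K}$. Together with (18), this yields
$$\|\sigma_k-\sigma_k^*\|_\infty+\|\nu\|_\infty=O(\varepsilon^{-10})(r_1^j+\chi'_k),$$
where $r_1<1$ does not depend on $\varepsilon$, and $\sum_k\chi'_k=O(\chi)$.

The next value of $U$ vanishes when $(U,g)=0$. It is therefore a matrix times $(U,g)$, and this matrix is Lipschitz in $(\sigma,g,\nu)$ with constant $O(\varepsilon^{-10})$. By Lemma 5, one turn of the cycle multiplies $\ell^TU$ by
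$$\Lambda^{-\Delta}\big(1+O(\varepsilon^{-K_1})(r_1^j+\chi''_k)\big),$$
where $K_1$ is a constant and $\sum_k\chi''_k=O(\chi)$.

Choose a sufficiently large constant $K_2$, and take $\chi$ small. The relative errors of all turns with $j\ge K_2\log\Lambda$ then sum to $O(1/\Lambda)$. Also $6\Lambda\ell^TU=u_k(1+O(1/\Lambda))$ for $k\ge1$. Only $O(\log\Lambda)$ steps of the pass lie outside these turns.

Hence $|\alpha|$ grows by $O(\Lambda^{-1}\log\Lambda)$ during a pass or any initial part of it, whatever its length. By (M2), it is reset at least once in every two passes. It therefore stays below $\Lambda^{-1/2}$. □

**Lemma 9** *If the machine halts, all steps are regular and $x(t)\to0$.*

*Proof* In the halting period, $R(\beta_{\rm h})$ and $u$ tend to $1$ as $\varepsilon\to0$. So do the values read by the chain.

Let $t_*-1$ be the time in this period at which the trigger is in phase $0$. By the table, $x'_+-x'_-\sim-\varepsilon/2$ at that time. By (15), the $+$ coordinate of the trigger then has
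$$s\sim\eta/W,\qquad x/s\to-W/4.$$

Let $\hat x=(x(y-e)+\mu w)/s$ be the main iterate that (3) would give if $z^+=e$. The actual input satisfies

$$J(z^+-e)=C_{\rm m}\hat x+q(t_*)-e,\tag{19}$$

where $q(t)$ includes the starter and source inputs.

In the rest of the proof, constants are absolute. The symbol $o(1)$ refers to $p\to\infty$, with the later parameters sufficiently small.

By Lemma 2, the components of $\hat x-\bar x(t_*)$ are $O(1)$, with one exception. (For the clock coordinate $k$ in phase $0$, we use $\bar z_k(t_*)=1$.) The exception is the $+$ coordinate of the trigger, where the component is $(W-1)/4+o(1)$. Through (16), it contributes $-(\bar z(t_*)-e)+o(1)$ to (19). Since $C_{\rm m}\bar x(t_*)+q(t_*)=\bar z(t_*)+o(1)$ and $\|C_{\rm m}\|_\infty=o(1)$, the right side of (19) is $o(1)$.

Up to row-sum norm $o(1)$, the matrix $J-I$ now consists of two bounded columns, $k$ and $+$. By (16), column $+$ vanishes in rows $k$ and $+$. The corresponding $2\times2$ block of $J$ is therefore triangular, with diagonal entries (9) and $1$. Hence $\|J^{-1}\|_\infty=O(1)$ and $z^+=e+o(1)$.

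We have $x^+=\hat x-(x/s)(z^+-e)$. Its components $k$ and $+$ are positive and of order $W$. By Lemma 2, the others are at least $-1/20-o(1)$. Also $C_{\rm m}x^+=z^+-q(t_*)=o(1)$. For large $p$, Lemma 1 therefore applies to the main coordinates.

Lemma 1 also applies, with $C=0$ and from time $1$, to the starter and the source. □

### 3.6 The main result

**Theorem 1** *Let $S$ be a recursively enumerable set of positive integers, and let $0<\rho<1$ and $\tau>0$. There exist a problem (1) with $N=I$ and $q>0$, a strictly feasible pair $(x^0,y^0)$, and positive integers $a_0,b_0$ with the following properties.*

*(i) All data are real algebraic, $\|M-I\|\le\rho$, and $\delta(x^0y^0;1/2)\le\tau$.*

*(ii) For every $\theta\in(0,1)$ there is $m_0$ such that, for $m\ge m_0$ and $\mu_0=\frac1210^{a_0-b_02^m}$, all Newton systems of the algorithm in Sect. 2.2 are nonsingular. The iterates converge to the unique solution $(0,q)$ if $m\in S$, and have no limit otherwise.*

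*Proof* For the weighted problem, convergence for $m\in S$ is Lemma 9. If $m\notin S$, Lemmas 7 and 8 and (10) show that the clock stays near its nonconstant periodic orbit forever. It remains to remove the weights and obtain (i).

Divide $x_i$ and $y_i$ by $\sqrt{w_i}$. Newton's method commutes with this scaling, and the weights become $1$. All products $x^0_iy^0_i$ become $1/2$, except the four source products, which are $1/2+O(\gamma)$.

Next replace coordinate $i$ by $n_i$ identical copies, and let every input read their average. Iterates with equal copies reproduce the original iteration. On vectors that sum to zero in each group, the Newton matrix $\mathrm{Diag}(s)+\mathrm{Diag}(x)C$ acts as $\mathrm{Diag}(s)$. So nonsingularity is preserved. The new matrix $M-I$ has norm
$$\|\Gamma C\Gamma^{-1}\|,\qquad\Gamma=\mathrm{Diag}\big(\sqrt{n_i/w_i}\big),$$
where $C$ is the matrix before scaling.

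We may assume that $\|C_{\rm m}\|_\infty<\rho'=\rho/4$. The vector $l^T=e^T(I-|C_{\rm m}|/\rho')^{-1}$ is positive and satisfies $l^T|C_{\rm m}|\le\rho'l^T$. The Cauchy–Schwarz inequality gives
$$\sum_il_i(C_{\rm m}x)_i^2\le\rho'^2\sum_il_ix_i^2.$$
Choose the main multiplicities with $n_i/w_i$ nearly proportional to $l_i$. The main block then has norm below $\rho/2$.

Keep one copy of each source coordinate. Then $\delta(x^0y^0;1/2)=O(\gamma)$ with an absolute constant, which is at most $\tau$ for small $\gamma$.

Finally, the starter column of $\Gamma C\Gamma^{-1}$ tends to zero as its multiplicity grows, and the source columns tend to zero as $a_0$ grows. Suitable choices give $\|M-I\|\le\rho$. In particular the problem is strongly monotone, so its solution is unique. □

**Corollary 1** *There are a strongly monotone problem (1) and a strictly feasible starting point, with real algebraic data, such that the following holds for $\theta=(6/(23n))^{1/2}$. The algorithm of Sect. 2.2 converges for $\mu_0=0.5$, but the set of integers $j\ge0$ for which it converges with $\mu_0=0.5\cdot10^{-j}$ is undecidable.*

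*Proof* Take a nonrecursive $S$ and $\tau=2/\sqrt{10}$. The first assertion follows from [1, Theorem 1] and strong monotonicity. A decision procedure for the set in the second would decide $S$ outside a finite set. □

The problems in Theorem 1 are easy for the other method tested in [1]. The fixed point iteration has contraction factor at most $\|(N+M)^{-1}(N-M)\|\le\rho/(2-\rho)$. The difficulty comes entirely from taking undamped Newton steps outside their neighborhood.

## 4 Conclusion and future works

We have shown that the relaxed barrier parameters for which the exact full-Newton iteration converges admit no computable characterization. This holds even for one problem with $M$ close to $I$ and one well-centered starting point. Every computable sufficient condition for convergence, such as a bound on $\delta$, must therefore reject infinitely many values of $\mu_0$ that work for this problem.

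The construction has very large dimension and relies on exact arithmetic, so it says nothing about typical floating-point runs. We leave open whether the data can be rational and whether $M$ can be symmetric. It is also open whether undecidability occurs with an admissible $\mu_0$ and $\theta=c/\sqrt n$ for a large constant $c$.

## References

1. Achache, M., Tabchouche, N.: A full-Newton step feasible interior-point algorithm for monotone horizontal linear complementarity problems. Optim. Lett. **13**, 1039–1057 (2019)
2. Bell, J.: An undecidable problem in dynamics. arXiv:2610.22123 (2026)
3. Ben Gharbia, I., Gilbert, J.C.: Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. Math. Program. **134**, 349–364 (2012)
4. Blum, L., Cucker, F., Shub, M., Smale, S.: Complexity and Real Computation. Springer, New York (1998)
5. Bruin, H., Fokkink, R., Gu, G., Roos, C.: On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108 (2014)
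6. Fearnley, J., Savani, R.: The complexity of the simplex method. In: Proc. STOC 2015, pp. 201–208 (2015)
7. Graça, D.S., Campagnolo, M.L., Buescu, J.: Computability with polynomial differential equations. Adv. Appl. Math. **40**, 330–349 (2008)
8. Graça, D.S., Zhong, N.: An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable. arXiv:1409.1163 (2014)
9. Hubbard, J.H., Papadopol, P.: Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system. Mem. Am. Math. Soc. **191** (2008)
10. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall, Englewood Cliffs (1967)
11. Positivity is undecidable for polynomial maps. Preprint, arXiv:2612.22225 (2026)
12. Roos, C., Terlaky, T., Vial, J.P.: Theory and Algorithms for Linear Optimization. An Interior Point Approach. Wiley, Chichester (1997)
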